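# The Sample Size Needed for Accurate Posterior Means of the Parameters of the Generalized Gamma Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the choice of prior can improve the posterior means of the generalized gamma parameters $(\phi,\mu,\alpha)$. Samples are complete, $1\le\phi\le\Phi$ with $\Phi$ large, and the location and scale of the log-lifetime lie in a fixed rectangle. Estimating $\phi$, $\alpha$ and $\log\mu$ to a fixed small relative error takes order $\Phi$ observations. We prove that the posterior means of $(\phi,\mu,\alpha)$ need order $\Phi^{3/2}\log\Phi$ under every prior that does not depend on the data, and we give a prior attaining this order. Fixed gamma priors need a sample size exponential in $\sqrt\Phi\log\Phi$. Up to such sample sizes, unit-rate gamma priors centred at initial values give credible intervals with worst-case coverage tending to zero, provided the initial values stay in a wide specified range. For lognormal data, every fixed prior with a finite posterior mean for $\mu$ has Kullback–Leibler error of order at least $(\log n/n)^{2/3}$ along a subsequence, and we find the best constant.

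**Keywords:** Bayesian inference; Generalized gamma distribution; Lower bounds; Posterior mean; Sample size.

## 1. Introduction

The generalized gamma (GG) distribution of Stacy [13] is the lifetime model with density
$$
f(t\mid\theta)=\frac{\alpha}{\Gamma(\phi)}\mu^{\alpha\phi}t^{\alpha\phi-1}\exp\{-(\mu t)^\alpha\},\qquad t>0, \tag{1}
$$
where $\theta=(\phi,\mu,\alpha)\in(0,\infty)^3$. It contains the Weibull and gamma distributions and approaches the lognormal distribution as $\phi\to\infty$. Estimating $\theta$ has long been known to be delicate [4]. Prentice [9] found a change of parameters under which the lognormal limit is a regular point.

Achcar, Ramos and Martinez [1] observed in simulations that the posterior means depend strongly on the prior. They showed that Jeffreys' rule gives an improper posterior, and modified the rule to obtain a proper one. From it they derived initial values, which they used as the centres of gamma priors.

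Related Bayesian theory has concentrated on propriety [10, 11]. The closest result is Theorem 2.15 of Ramos et al. [11], on product priors with $\pi(\mu)\propto\mu^k$ and power-law behaviour in $\phi$ and $\alpha$. In that class a proper posterior requires $k=-1$, and the posterior mean of $\mu$ is then infinite. We know of no earlier bound on the accuracy of the GG posterior means that covers all priors.

In this study we obtain such a bound and show that it is attained. For $\phi\le\Phi$ and the accuracy criterion of Section 2, the required sample sizes are as follows.

| Estimator | Sample size |
|---|---|
| Best possible | $n\asymp\Phi$ |
| Posterior means, best prior not depending on the data | $n\asymp\Phi^{3/2}\log\Phi$ |
| Posterior means, fixed gamma priors | $\log n\asymp\sqrt\Phi\log\Phi$ |

The second line is the main result. Its lower bound allows the prior to be improper, discrete, dependent across parameters, and tuned to $n$ and $\Phi$. We also show that merely requiring a finite posterior mean for $\mu$ slows the convergence of the whole posterior at the lognormal limit. Finally, we show that the data-dependent priors recommended in [1] can lose all coverage.

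Hoffmann, Rousseau and Schmidt-Hieber [5] proved that a posterior which concentrates uniformly must leave a certain exponentially small mass on alternatives. A similar mechanism acts here, because alternatives with larger $\phi$ have much larger $\mu$. However, we assume only that three means are accurate, so we cannot start from concentration. Instead we compare samples whose likelihoods are ordered at every parameter value, using ideas of van Zwet [14] and Karlin and Novikoff [6]. Our upper bounds follow the testing method of Schwartz [12]. Lower bounds on posterior rates from small prior mass appear in Castillo [3]. Undercoverage of naive empirical Bayes intervals is familiar from other models [8].

Section 2 gives the classical benchmark. Section 3 proves the main result. Section 4 studies priors with a finite posterior mean, and Section 5 studies gamma priors. Section 6 closes with some remarks.

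## 2. Classical inference

Following Prentice [9], put
$$
q=\phi^{-1/2},\qquad \sigma=q/\alpha,\qquad m=\alpha^{-1}\log\phi-\log\mu,\qquad \eta=(m,\sigma,q).
$$
Then $Y=\log T$ has density
$$
g_\eta(y)=\frac{k(q)}{\sigma}\,e^{-\rho((y-m)/\sigma,\;q)},\qquad \rho(z,q)=\frac{e^{qz}-1-qz}{q^2},
$$
where $k(q)$ is a normalizing constant. Setting $\rho(z,0)=z^2/2$ extends the family to $\mathcal H=\mathbb R\times(0,\infty)\times[0,\infty)$, with the lognormal laws at $q=0$. We have
$$
\log\mu=\sigma\lambda(q)-m,\qquad \lambda(q)=\frac{2\log(1/q)}{q}=\sqrt\phi\,\log\phi. \tag{2}
$$
Thus ordinary distributions can have a very large $\mu$. For example, $m=0$, $\sigma=1$ and $\phi=25$ give $\mu=25^5\approx10^7$.

Fix $r,\delta\in(0,1/10]$ and a rectangle $R=[m_-,m_+]\times[\sigma_-,\sigma_+]$ with $m_-<m_+$ and $0<\sigma_-<\sigma_+$. Let
$$
\Theta_\Phi=\{\theta:\ (m,\sigma)\in R,\ 1\le\phi\le\Phi\}.
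$$
An estimator based on $n$ independent observations is **accurate on $\Theta_\Phi$** if, for every $\theta\in\Theta_\Phi$, with probability at least $1-\delta$,
$$
|\hat\phi-\phi|\le r\phi,\qquad |\hat\alpha-\alpha|\le r\alpha,\qquad |\log\hat\mu-\log\mu|\le r(1+|\log\mu|). \tag{3}
$$
We use the logarithmic scale for $\mu$ because $-\log\mu$ is a location parameter of $Y$.

Let $\eta_0$ denote the true parameter, and write
$$
D(\eta_0,\eta)=\int g_{\eta_0}\log\frac{g_{\eta_0}}{g_\eta},\qquad \Lambda_n(\eta)=\prod_{i=1}^n\frac{g_\eta(Y_i)}{g_{\eta_0}(Y_i)}.
$$
Positive constants $c,C$ may change from line to line, but never depend on $n$ or $\Phi$. A *box* is a product of three nondegenerate compact intervals. The following regularity facts are proved in Appendix A.

**Lemma 1.** *Let $B\subset\mathcal H$ be a box.*

*(i) On $B\times B$ we have $c|\eta-\eta_0|^2\le D(\eta_0,\eta)\le C|\eta-\eta_0|^2$. If $\eta_0=(m_0,\sigma_0,0)$, then $D(\eta_0,\eta_0+v)\sim Q(v)$ as $v\to0$, where*
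$$
Q(v)=\frac12\Big(\frac{v_1}{\sigma_0}-\frac{v_3}{2}\Big)^2+\frac{v_2^2}{\sigma_0^2}+\frac{v_3^2}{12}.
$$

*(ii) For $\eta_0\in B$ there are random variables $W_n$ with $EW_n^2\le C$ such that, for all $\beta\in(0,1)$ and $\eta\in B$,*
$$
|\log\Lambda_n(\eta)+nD(\eta_0,\eta)|\le\beta nD(\eta_0,\eta)+C_\beta W_n^2. \tag{4}
$$

*(iii) Let $B$ be a neighbourhood in $\mathcal H$ of a compact set $B_0$, and let $\nu$ be a finite measure. Uniformly in $\eta_0\in B_0$, we have $D(\eta_0,\cdot)\ge c$ outside $B$, and $\int_{B^c}\Lambda_n\,d\nu\le e^{-cn}$ with probability tending to one.*

*(iv) For all $\eta\in\mathcal H$ and every nonconstant sample, $\prod_i g_\eta(y_i)\le\big(\min_y n^{-1}\sum_i|y_i-y|\big)^{-n}$.*

When working with $\Theta_\Phi$, we take $B_0=R\times[0,1]$ and $B=R'\times[0,2]$, where the rectangle $R'$ contains $R$ in its interior. Put
$$
N=\{\eta:|\eta-\eta_0|\le\varepsilon q_0\},\qquad \lambda_0=(1+|\log q_0|)/q_0.
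$$
By (2), $\lambda_0\le C(1+|\log\mu_0|)$. On $N$, the relative errors in $\phi$ and $\alpha$ are at most $C\varepsilon$, and $|\log\mu-\log\mu_0|\le C\varepsilon\lambda_0$. We fix $\varepsilon$ so small that $N\subset B$ and every point of $N$, taken as an estimate of $\theta_0$, satisfies (3) with $r/2$ in place of $r$.

The benchmark is a routine consequence of Prentice's parametrization.

**Proposition 1.** *For large $\Phi$, no estimator is accurate on $\Theta_\Phi$ if $n\le c\Phi$. If $n\ge C\Phi$, the maximum likelihood estimator over $B_0$ is accurate. So are the posterior medians under any fixed proper prior whose density in $\eta$ is continuous and positive on $\mathcal H$.*

*Proof.* Take $q=\Phi^{-1/2}$ and $q=2\Phi^{-1/2}$ with the same $(m,\sigma)$. The two events (3) are disjoint, and the divergence between the two sample laws is at most $Cn/\Phi$. Pinsker's inequality gives the lower bound.

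By (4), the maximum likelihood estimator is within $CW_n/\sqrt n$ of $\eta_0$. It therefore lies in $N$ with probability at least $1-\delta$ when $nq_0^2$ is large enough.

For the posterior, bound the normalizing constant from below by integrating over the cube $\eta_0+[0,n^{-1/2}]^3$. With probability tending to one, Lemma 1 gives
$$
\Pi(N^c\mid Y)\le Ce^{CW_n^2}\big(e^{-cnq_0^2}+n^{3/2}e^{-cn}\big).
$$
If $n/\Phi$ is large enough, this is below $1/2$ with probability at least $1-\delta$. The three medians then satisfy (3). ∎

## 3. A Bayesian approach with an arbitrary prior

A *prior* is a nonzero σ-finite measure $\Pi$ on $(0,\infty)^3$ that does not depend on the data. From now on $(\hat\phi,\hat\mu,\hat\alpha)$ are the posterior means. If the posterior is improper or a mean is infinite, (3) is counted as failing.

**Theorem 1.** *There are $c,C,\Phi_0>0$, depending only on $R$, $r$ and $\delta$, such that the following hold for $\Phi\ge\Phi_0$.*

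*(a) If $n\le c\,\Phi^{3/2}\log\Phi$, there is no prior whose posterior means are accurate on $\Theta_\Phi$.*

*(b) If $n\ge C\,\Phi^{3/2}\log\Phi$, the posterior means are accurate on $\Theta_\Phi$ under the proper prior*
$$
\pi_*(\phi,\mu,\alpha)=p(\phi)p(\mu)p(\alpha),\qquad p(x)\propto\frac{1}{(1+x)^2\log^2(e+x)}. \tag{5}
$$

### 3.1 Samples with ordered likelihoods

Let $F_q$ be the distribution function of $g_{(0,1,q)}$. To *standardize* a vector is to apply the increasing affine map that gives it mean zero and mean square one.

**Lemma 2.** *Let $0<q<q'$, $n\ge2$ and $0<u_1<\dots<u_n<1$. Let $z$ and $z'$ be the standardized versions of $(F_q^{-1}(u_i))_i$ and $(F_{q'}^{-1}(u_i))_i$. Then $\sum_i e^{\tau z_i}\ge\sum_i e^{\tau z_i'}$ for all $\tau>0$.*

*Proof.* We first show that the increasing function $\chi=F_q^{-1}\circ F_{q'}$ is strictly convex. For $b>0$, the equation $\chi(x)=a+bx$ is equivalent to $F_{q'}(x)-F_q(a+bx)=0$. This difference tends to zero at $\pm\infty$. Its derivative vanishes exactly where the log-ratio of the two densities does. That log-ratio has the form
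$$
c_0+(1/q'-b/q)x-c_1e^{q'x}+c_2e^{qbx},\qquad c_1,c_2>0.
$$
It is not identically zero, since that would force $q=q'$. Differentiating twice shows that it has at most three zeros. By Rolle's theorem, no line meets the graph of $\chi$ in three points. Hence $\chi$ is strictly convex or strictly concave.

We have $\log F_q(x)\sim x/q$ as $x\to-\infty$, and $\log[-\log(1-F_q(x))]\sim qx$ as $x\to\infty$. So $\chi(x)/x$ tends to $q/q'<1$ at $-\infty$ and to $q'/q>1$ at $+\infty$. Therefore $\chi$ is convex.

It follows that $z_i=\chi_1(z_i')$ with $\chi_1$ increasing and strictly convex. Assume $z\ne z'$. The sequence $z_i-z_i'$ is orthogonal to the constants and to the strictly increasing sequence $z_i+z_i'$, so it changes sign at least twice. By convexity, $\chi_1$ has exactly two fixed points $\xi_1<\xi_2$. It maps each of $(-\infty,\xi_1]$, $[\xi_1,\xi_2]$ and $[\xi_2,\infty)$ into itself, moving points to the right, left and right respectively.

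Choose a quadratic $P$ whose derivative agrees with that of $e^{\tau x}$ at $\xi_1$ and $\xi_2$. On the same three intervals, $e^{\tau x}-P(x)$ increases, decreases and increases. Thus $e^{\tau z_i}-P(z_i)\ge e^{\tau z_i'}-P(z_i')$ for every $i$. Summing completes the proof, because $\sum_i P(z_i)=\sum_i P(z_i')$. ∎

### 3.2 The lower bound

*Proof of Theorem 1(a).* Suppose the posterior means under $\Pi$ are accurate on $\Theta_\Phi$. By Proposition 1, $n\ge c\Phi$. No constant or $o(1)$ term below depends on $\Pi$.

**Step 1: choice of samples.** Put $q=2\Phi^{-1/2}$ and $(q_1,q_2,q_3)=(q/2,\ q,\ 10q)$. Let $U_1,\dots,U_n$ be independent uniform variables, and set $Z^{(j)}_i=F_{q_j}^{-1}(U_i)$. Let $\bar Z_j$, $s_j$ and $z^{(j)}$ be the mean, standard deviation and standardized version of $Z^{(j)}$. Put
$$
M_j(\tau)=\frac1n\sum_i e^{\tau z_i^{(j)}}.
$$

By the bounds in Appendix A, each moment of $Z_i^{(j)}$ differs from the standard normal moment by $O(q)$, and $Ee^{3|Z_i^{(j)}|}\le C$. Also $n^{-1/2}\le Cq$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$ we have, for $j=1,2,3$,
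$$
|\bar Z_j|+|s_j-1|+\Big|\frac1n\sum_i (z_i^{(j)})^3\Big|\le Cq,\qquad \frac1n\sum_i e^{2|z_i^{(j)}|}\le C. \tag{6}
$$
On this event, Taylor's formula gives, for $0\le\tau\le14q$,
$$
|M_j(\tau)-1-\tau^2/2|\le Cq\tau^3,\qquad M_j'(\tau)/M_j(\tau)=\tau+O(q^2). \tag{7}
$$

Choose a closed square $R_0$ and a constant $h\in(0,1/10]$ such that $R_0$ and its image under $(a,b)\mapsto(a,(1+h)b)$ lie in the interior of $R$. Let $(a,b)$ be uniform on $R_0$, independently of the $U_i$. Define samples of log-lifetimes by
$$
x_j=a+bz^{(j)}\quad(j=1,2,3),\qquad x_j^+=a-2hqb+(1+h)bz^{(j)}\quad(j=2,3).
$$

Each sample can be written as $m+\sigma Z^{(j)}$. Given the $U_i$, the pair $(m,\sigma)$ is a linear image of $(a,b)$. The linear map tends in probability to the identity for $x_j$, and to $(a,b)\mapsto(a,(1+h)b)$ for $x_j^+$. Hence the law of $(Z^{(j)},m,\sigma)$ is within $o(1)$ in total variation of a law under which $(m,\sigma)$ is independent of $Z^{(j)}$ and lies in $R$. For each sample, the posterior means therefore satisfy (3) for the parameter $(m,\sigma,q_j)$ with probability at least $0.9-o(1)$.

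By a union bound, we can fix a realization for which (6) holds and (3) holds for $x_1,x_2,x_3$ and $x_3^+$. For large $\Phi$, this gives
$$
\frac{b\hat\alpha(x_j)}{q_j},\ \frac{\log\hat\mu(x_j)}{b\lambda(q_j)}\in[0.89,1.11],\qquad \frac{b\hat\alpha(x_3^+)}{q_3}\ge0.8,\qquad \hat\phi(x_2)\le\frac{1.1}{q^2}. \tag{8}
$$
The rest of the proof is deterministic.

**Step 2: likelihood ratios.** For a sample $x$ of log-lifetimes, let
$$
L(\theta;x)=\Big(\frac{\alpha\mu^{\alpha\phi}}{\Gamma(\phi)}\Big)^n\exp\Big\{\alpha\phi\sum_i x(i)-\mu^\alpha\sum_i e^{\alpha x(i)}\Big\},\qquad d(x)=\int L(\theta;x)\,d\Pi(\theta).
$$
Regard $\tau=\alpha b$ and $w=\mu^\alpha e^{\alpha a}$ as functions of $\theta$. Then
$$
\frac1n\log\frac{L(\theta;x_k)}{L(\theta;x_j)}=w[M_j(\tau)-M_k(\tau)], \tag{9}
$$
$$
\frac1n\log\frac{L(\theta;x_j^+)}{L(\theta;x_j)}=-2hq\tau\phi+wM_j(\tau)\Big[1-\exp\int_\tau^{(1+h)\tau}\Big(\frac{M_j'(u)}{M_j(u)}-2q\Big)du\Big]. \tag{10}
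$$
By Lemma 2, for every $\theta$,
$$
L(\theta;x_1)\le L(\theta;x_2),\qquad L(\theta;x_2^+)\le L(\theta;x_3^+). \tag{11}
$$

For $j=2,3$, let
$$
A_j=\{\alpha\le\tfrac54\hat\alpha(x_j),\ \ \phi\le20\hat\phi(x_j),\ \ \mu\le20\hat\mu(x_j)\}.
$$
Markov's inequality gives $\Pi(A_j\mid x_j)\ge1/10$. On $A_j$, (8) gives $\tau\le1.39q_j$ and
$$
\log w\le1.39\cdot1.11\,q_j\lambda(q_j)+o(1)\le3.1\log(1/q_j).
$$
In particular, $w\le q^{-7/2}$ on $A_3$. Integrating over $A_3$ and using (7) and (9), we obtain
$$
d(x_2)\ge\tfrac1{10}e^{-Cn\sqrt q}\,d(x_3). \tag{12}
$$

**Step 3: a sharper bound on $w$.** If $\alpha\ge\hat\alpha(x_3^+)/2$, then $\tau\ge4q$ by (8). Since $M_3'/M_3$ is increasing, (7) gives $M_3'(u)/M_3(u)\ge2q$ for all $u\ge\tau$. Thus $L(\theta;x_3^+)\le L(\theta;x_3)$ by (10). It follows that
$$
\tfrac12\hat\alpha(x_3^+)\,d(x_3^+)\le\int_{\alpha\ge\hat\alpha(x_3^+)/2}\alpha L(\theta;x_3^+)\,d\Pi\le\hat\alpha(x_3)\,d(x_3).
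$$
By (8), $d(x_3^+)\le3d(x_3)$. Together with (11) and (12), this gives
$$
d(x_2^+)\le30e^{Cn\sqrt q}\,d(x_2).
$$

Under the posterior given $x_2$, the ratio $L(\theta;x_2^+)/L(\theta;x_2)$ has mean $d(x_2^+)/d(x_2)$. By Markov's inequality, there is a set $A\subset A_2$ with $\Pi(A\mid x_2)\ge1/20$ on which the ratio is at most $600e^{Cn\sqrt q}\le e^n$.

On $A$ we have $(1+h)\tau\le1.53q$. By (7), the integral in (10) with $j=2$ is at most $-0.4hq\tau$, so the square bracket is at least $hq\tau/4$. Also $M_2\ge1$ by Jensen's inequality. Hence $hq\tau(w/4-2\phi)\le1$ on $A$, and
$$
w\tau\le\frac4{hq}+8\tau\phi\le\frac Cq\qquad\text{on }A. \tag{13}
$$

**Step 4: comparison of the means of $\mu$.** By (7) and (13), on $A$ we have
$$
w[M_1(\tau)-M_2(\tau)]\le Cqw\tau^3\le Cq^2.
$$
Therefore $d(x_1)\ge\frac1{20}e^{-Cnq^2}d(x_2)$ by (9). On the other hand, (11) gives $\hat\mu(x_1)d(x_1)\le\hat\mu(x_2)d(x_2)$. Consequently,
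$$
\log\hat\mu(x_1)-\log\hat\mu(x_2)\le\log20+Cnq^2.
$$
Since $\lambda(q/2)\ge2\lambda(q)$, the left side is at least $0.67\,b\lambda(q)$ by (8). We conclude that $n\ge c\lambda(q)/q^2\ge c\,\Phi^{3/2}\log\Phi$. ∎

### 3.3 A prior that attains the bound

The density $p$ in (5) has a finite mean. By Lemma 1(iv), all three posterior means are finite for every nonconstant sample. The Jacobian of $\eta\mapsto\theta$ has absolute value $2\mu/(q\sigma)^2$. So on any box, the density of this prior in the coordinates $\eta$ satisfies
$$
\log\pi_*(\eta)=-\sigma\lambda(q)+O(1+|\log q|). \tag{14}
$$

*Proof of Theorem 1(b).* Let $n\ge C_1\Phi^{3/2}\log\Phi$ with $C_1\ge1$, and let $\theta_0\in\Theta_\Phi$. Then $nq_0^2\ge C_1\lambda_0$ and $q_0\ge n^{-1/3}$. Integrating over the cube $\eta_0+[0,n^{-1/2}]^3$ and using (4) and (14), we get
$$
\int\Lambda_n\,d\Pi_*\ge n^{-3/2}\exp\{-C\lambda_0-CW_n^2\}. \tag{15}
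$$

The measure $d\nu=(1+\phi+\mu+\alpha)\,d\Pi_*$ is finite. By Lemma 1, with probability tending to one,
$$
\int_{N^c}\Lambda_n\,d\nu\le C\exp\{-cnq_0^2+CW_n^2\}.
$$
Choose $C_1$ so large that the term $C\lambda_0$ in (15) is at most $cnq_0^2/2$. Since $nq_0^2\ge n^{1/3}$, we obtain
$$
E[(1+\phi+\mu+\alpha)1_{N^c}\mid Y]\le1/n
$$
with probability tending to one, uniformly in $\theta_0$.

On $N$, each of $\phi,\mu,\alpha$ is at least $cn^{-1/3}$. So each posterior mean equals $1+o(1)$ times the posterior mean conditional on $N$. The choice of $N$ gives (3). ∎

## 4. The cost of a finite posterior mean

We now study the whole posterior when the prior does not depend on $n$. Let the data be lognormal, with $\eta_0=(m_0,\sigma_0,0)$. Write $D=D(\eta_0,\eta)$ and
$$
\epsilon_n=\Big(\frac{4\sigma_0\log n}{n}\Big)^{1/3}.
$$
For comparison, (4) shows that maximum likelihood over a box containing $\eta_0$ achieves $D=O_P(1/n)$.

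**Theorem 2.** *(a) Let $\Pi$ be a fixed prior whose posterior is almost surely proper for large $n$. Suppose that, for at least one sample, the posterior is proper and the posterior mean of $\mu$ is finite. Then for every $\kappa\in(0,1)$ there is a subsequence of sample sizes along which*
$$
\Pi(D\le\kappa\epsilon_n^2/12\mid Y)\to0\quad\text{in probability}.
$$

*(b) The constant is best possible. Under $\pi_*$, the posterior law of $(q/\epsilon_n,\ 12D/\epsilon_n^2)$ converges in probability to the point mass at $(1,1)$.*

*Proof.* Let the box $B$ be a neighbourhood of $\eta_0$ in $\mathcal H$. For real $s\to\infty$, write $\eta=\eta_0+\epsilon_sv$ and
$$
J_s(v)=\frac{sD+\sigma\lambda(q)}{s\epsilon_s^2}.
$$
We have $s\epsilon_s^3=4\sigma_0\log s$ and $\log(1/\epsilon_s)\sim\frac13\log s$. By Lemma 1(i),
$$
J_s(v)\to Q(v)+\frac1{6v_3}
$$
locally uniformly on $\{v_3>0\}$. Moreover, $J_s(v)\ge c|v|^2-o(1)$ throughout $B$, and $J_s(v)\ge(1-o(1))/(6v_3)$ for bounded $v$.

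The limit has the unique minimizer $v_*=(\sigma_0/2,0,1)$, with value $1/4$, and $Q(v_*)=1/12$. Thus, for every neighbourhood $U$ of $v_*$, with $\eta$ restricted to $B$,
$$
\inf J_s\to\tfrac14,\qquad \liminf_{s\to\infty}\ \inf_{v\notin U}J_s(v)>\tfrac14. \tag{16}
$$

(a) The likelihood of any fixed sample is continuous and positive on $B$, including at $q=0$. The hypothesis therefore gives $\int_B(1+\mu)\,d\Pi<\infty$. By Lemma 1(iii), the set in the statement lies in $B$ for large $n$, so we may assume $\Pi(B)>0$.

The function $V(s)=-\log\int_Be^{-sD}\,d\Pi$ is smooth and concave. By (2) and (16),
$$
V(s)\ge\inf_B(sD+\log\mu)-\log\int_B\mu\,d\Pi=(\tfrac14+o(1))\,s\epsilon_s^2.
$$
Since $\int_2^s\epsilon_u^2\,du\sim3s\epsilon_s^2$, it follows that $\limsup V'(s)/\epsilon_s^2\ge1/12$.

Fix $\kappa'\in(\kappa,1)$ and choose $s_k\to\infty$ with $V'(s_k)\ge\kappa'\epsilon_{s_k}^2/12$. For small $\beta>0$, put $n=\lfloor s_k/(1+\beta)\rfloor$ and $\Delta=\kappa\epsilon_n^2/12$. On $\{D\le\Delta\}$,
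$$
e^{-(1-\beta^2)nD}\le e^{(\beta+\beta^2)n\Delta}e^{-(1+\beta)nD}.
$$
Apply (4) with $\beta^2$ in place of $\beta$, and then use the concavity of $V$. This gives
$$
\begin{aligned}
\log\Pi(D\le\Delta\mid Y)&\le(\beta+\beta^2)n\Delta-V((1+\beta)n)+V((1+\beta^2)n)+O_P(1)\\
&\le\beta n\big[(1+\beta)\Delta-(1-\beta)V'(s_k)\big]+O_P(1).
\end{aligned}
$$
We have $\epsilon_{s_k}^2\sim(1+\beta)^{-2/3}\epsilon_n^2$. For small enough $\beta$, the bracket is therefore at most $-c\epsilon_n^2$, and the bound tends to $-\infty$.

(b) Fix $\beta\in(0,1)$. By (4) and (14), uniformly on $B$,
$$
-(1+\beta)n\epsilon_n^2J_n-O_P(1)\le\log(\Lambda_n\pi_*)\le-(1-\beta)n\epsilon_n^2J_n+O_P(1).
$$
Integrate over a cube of side $n^{-1/2}$ at $\eta_0+\epsilon_nv_*$. The normalizing constant is then at least $\exp\{-[(1+\beta)/4+o_P(1)]n\epsilon_n^2\}$. For a neighbourhood $U$ of $v_*$ and small $\beta$, (16) shows that the part of $B$ with $v\notin U$ contributes a negligible fraction of this. So does $B^c$, by Lemma 1(iii). Hence $v$ concentrates at $v_*$. ∎

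## 5. Gamma priors

Throughout this section, $\ell=\sigma_+\sqrt\Phi\log\Phi$.

### 5.1 Fixed hyperparameters

Let $\Pi_G$ make $\phi,\mu,\alpha$ independent with laws $\operatorname{Gamma}(a_i,b_i)$, $i=1,2,3$. The shapes $a_i$ and rates $b_i$ are arbitrary fixed positive numbers.

**Theorem 3.** *(a) For large $\Phi$, the posterior means under $\Pi_G$ are not accurate on $\Theta_\Phi$ if $n\le e^{\ell/3}$. They are accurate if $n\ge e^{2\ell}$.*

*(b) For lognormal data, put $\zeta_n=2\sigma_0\log\log n/\log n$. The posterior law of $(q/\zeta_n,\ 12D/\zeta_n^2)$ under $\Pi_G$ converges in probability to the point mass at $(1,1)$.*

*Proof.* (a) By Jensen's inequality,
$$
e^{b_2\hat\mu/2}\le\frac{\int e^{b_2\mu/2}\Lambda_n\,d\Pi_G}{\int\Lambda_n\,d\Pi_G}.
$$
The numerator has expectation $2^{a_2}$. By (4), the denominator is at least $\Pi_G(B)e^{-Cn-CW_n^2}$. Hence $\hat\mu=O_P(n)$, uniformly in $n$ and $\eta_0\in B_0$. At $\phi=\Phi$ and $\sigma=\sigma_+$, (3) requires $\log\hat\mu\ge(0.9-o(1))\ell$. This proves the first claim.

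On any box, $1+q^{-2}\le C\mu$ by (2). So the prior density in the coordinates $\eta$ satisfies
$$
\pi_G(\eta)\ge e^{-C\mu}. \tag{17}
$$
Thus (15) holds for $\Pi_G$ with $\lambda_0$ replaced by $e^{(1+o(1))\ell}$. When $n\ge e^{2\ell}$, this quantity is $o(nq_0^2)$. The rest of the proof of Theorem 1(b) applies unchanged.

(b) Write $\eta=\eta_0+\zeta_nv$, and take $B$ and $v_*$ as in Section 4. By (2), $\log\mu\sim(\log n)/v_3$ locally uniformly on $\{v_3>0\}$. On a cube of side $n^{-1/2}$ at $\eta_0+(1+\beta)\zeta_nv_*$, we therefore have $\mu=o(n\zeta_n^2)$. By (4) and (17),
$$
\log\int\Lambda_n\,d\Pi_G\ge-\big[(1+\beta)^3/12+o_P(1)\big]n\zeta_n^2.
$$

Fix $\kappa>1$ and take $\beta$ small. By Lemma 1(ii) and (iii), the posterior probability of $\{D>\kappa\zeta_n^2/12\}$ tends to zero. On the complement $v$ is bounded, and there $v_3\le1/\kappa$ implies $\mu\ge n$ for large $n$. The set $\{\mu\ge n\}$ has prior probability at most $Ce^{-b_2n/2}$. Its contribution is negligible, because $\Lambda_n\le e^{CW_n^2}$ on $B$ and $n\zeta_n^2=o(n)$.

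The posterior thus concentrates where $v_3>1/\kappa$ and $Q(v)\le\kappa/12+o(1)$. Since $Q(v)\ge v_3^2/12$, letting $\kappa\downarrow1$ finishes the proof. ∎

### 5.2 Hyperparameters obtained from initial values

Theorem 1(a) cannot extend to all data-dependent priors, since these include a point mass at any estimator. The choice recommended in [1] is the product of
$$
\phi\sim\operatorname{Gamma}(\tilde\phi,1),\qquad \mu\sim\operatorname{Gamma}(\tilde\mu,1),\qquad \alpha\sim\operatorname{Gamma}(\tilde\alpha,1), \tag{18}
$$
where $(\tilde\phi,\tilde\mu,\tilde\alpha)$ are initial values computed from the data. We allow any measurable rule for these values, which may depend on $n$ and $\Phi$.

Let $I$ be the equal-tailed credible interval for $\mu$ at a fixed level in $(0,1)$. Let $\mathcal E$ be the event
$$
|\log\tilde\phi|\le\sqrt\Phi,\qquad |\log\tilde\alpha|\le\sqrt\Phi,\qquad |\log\tilde\mu|\le\Phi.
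$$
For large $\Phi$ and $\theta\in\Theta_\Phi$, this event holds whenever the initial values are within a factor $e^{\sqrt\Phi/2}$ of the truth.

**Theorem 4.** *Under (18), if $\Phi\to\infty$ and $2\le n\le e^{\ell/3}$, then*
$$
\inf_{\theta\in\Theta_\Phi}P_\theta(\{\mu\in I\}\cap\mathcal E)\to0.
$$
*In particular, if $P_\theta(\mathcal E)\to1$ uniformly on $\Theta_\Phi$, the worst-case coverage tends to zero.*

*Proof.* Take $\phi_0=\Phi$, $\sigma_0=\sigma_+$ and $m_0\in[m_-,m_+]$, so that $\log\mu_0=\ell-m_0$. The densities of $Y$ are uniformly bounded and have uniformly exponential tails. Hence, with probability tending to one uniformly in $m_0$,
$$
\max_i|Y_i|\le\Phi,\qquad |Y_1-Y_2|\ge ne^{-\ell}.
$$
We work on the intersection of this event with $\mathcal E$. By Lemma 1(iv), the likelihood is everywhere at most $e^{n\ell}$.

Consider the parameters with $\phi\in[1,2]$, $\alpha\in[1/\Phi,2/\Phi]$ and $\mu\in[\tilde\mu+1,\tilde\mu+2]$. For them $|\alpha(Y_i+\log\mu)|\le5$, so the likelihood is at least $(c/\Phi)^n$. By Stirling's formula, their prior probability is at least $\exp(-C\Phi e^{\sqrt\Phi})$. The posterior measure is therefore at most $e^S$ times the prior, where
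$$
S=C\big(n\ell+\Phi e^{\sqrt\Phi}\big).
$$

A $\operatorname{Gamma}(a,1)$ variable $G$ satisfies $P(|G-a|>\sqrt{2ax}+x)\le2e^{-x}$ [2, Section 2.4]. Taking $x=2S$ gives
$$
I\subset\{\mu:|\mu-\tilde\mu|\le2\sqrt{\tilde\mu S}+2S\}.
$$
Since $nSe^{-\ell}\to0$, the event $\mu_0\in I$ now implies
$$
|\log\tilde\mu-\log\mu_0|\le\omega,\qquad\text{where }\omega=C\sqrt{Se^{-\ell}}\text{ and }\omega\sqrt n\to0. \tag{19}
$$

Choose $k\to\infty$ values of $m_0$, more than $2\omega$ apart, in an interval of length $cn^{-1/2}$. Let $P_1,\dots,P_k$ be the corresponding sample laws, and let $E_1,\dots,E_k$ be the corresponding events (19). These events are disjoint, so $P_1(E_j)\le1/k$ for some $j$. By Lemma 1(i) and the data-processing inequality,
$$
C\ge\operatorname{KL}(P_j,P_1)\ge P_j(E_j)\log k-\log2.
$$
Thus $P_j(E_j)\to0$, which proves the theorem. ∎

## 6. Concluding remarks

Near the lognormal limit, replacing fixed gamma priors by (5) reduces the sample size needed by the posterior means from exponential in $\sqrt\Phi\log\Phi$ to order $\Phi^{3/2}\log\Phi$. No prior chosen independently of the data improves this order. Posterior medians under a smooth positive prior in Prentice's parameters reach the optimal order $\Phi$.

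The results concern complete samples and are asymptotic, and the sample sizes refer to criterion (3). They do not contradict the simulations in [1], which use $\phi=0.4$ and $\phi=0.5$. They show that the good coverage found there does not hold uniformly over the family, even with more accurate initial values.

## Appendix A

*Proof of Lemma 1.* We have $\rho(z,q)=z^2\int_0^1(1-u)e^{uqz}\,du$. Hence, for $\bar q>0$ and $0\le q\le\bar q$,
$$
\rho(z,q)\ge z^2/2\quad(z\ge0),\qquad \rho(z,q)\ge\rho(z,\bar q)\ge|z|/\bar q-\bar q^{-2}\quad(z\le0).
$$
On $B$, each $\eta$-derivative of $\rho((y-m)/\sigma,q)$ is bounded by $C(1+|y|)^Ce^{C\max(y,0)}$. By dominated convergence, $k(q)$, the moments of $Y$ and $D$ are smooth up to $q=0$. Every $\eta$-derivative of $\log g_\eta(Y)$ has bounded second moment, uniformly in $\eta_0,\eta\in B$.

(i) At $\eta=\eta_0$, the gradient of $D$ in $\eta$ vanishes and its Hessian is the Fisher information. For $q>0$, the scores span $y$, $e^{\alpha y}$ and $ye^{\alpha y}$ modulo constants. For $q=0$, they are
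$$
z/\sigma,\qquad (z^2-1)/\sigma,\qquad -z^3/6,
$$
where $z=(y-m)/\sigma$ is standard normal. The information is nonsingular in both cases. Writing $z^3=(z^3-3z)+3z$ gives the form $Q$. The expression for $\log g_\eta$ shows that $\eta$ is identifiable, so $D>0$ off the diagonal. Compactness gives the two-sided bound.

(ii) Let $G_n(\eta)=n^{-1/2}\sum_i[\log g_\eta(Y_i)-E\log g_\eta(Y_i)]$ and $W_n=\sup_B|\nabla G_n|$. By Sobolev's inequality in dimension three, $W_n^2$ is at most a constant times the sum of the squared $L^2(B)$ norms of the derivatives of $G_n$ of orders one to three. Thus $EW_n^2\le C$. The left side of (4) is at most $W_n\sqrt n\,|\eta-\eta_0|\le CW_n\sqrt{nD}$. The inequality of arithmetic and geometric means gives (4).

(iii) We claim that the Kolmogorov distance between the laws indexed by $\eta_0\in B_0$ and $\eta\notin B$ exceeds some constant $2\gamma>0$. Otherwise there are $\eta_k\notin B$ whose laws converge weakly to the law of some $\eta_0\in B_0$. Passing to a subsequence, assume that $q_k$ converges in $[0,\infty]$.

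If $Z_q$ has distribution function $F_q$, then $Z_q/q$ has the law of $\phi\log(G/\phi)$ with $G\sim\operatorname{Gamma}(\phi,1)$. As $q\to\infty$, this converges to minus a standard exponential variable. That limit is bounded above, whereas $g_{\eta_0}$ has full support. The convergence of types theorem therefore excludes $q_k\to\infty$. If the limit of $q_k$ is finite, the same theorem and identifiability give $\eta_k\to\eta_0$, a contradiction. This proves the claim, and Pinsker's inequality gives $D\ge c$ outside $B$.

Let $E_n$ be the event that the empirical distribution function is uniformly within $\gamma$ of the distribution function indexed by $\eta_0$. The Dvoretzky–Kiefer–Wolfowitz inequality [7] bounds $P_{\eta_0}(E_n^c)$ by $2e^{-2n\gamma^2}$, and gives the same bound for $P_\eta(E_n)$ when $\eta\notin B$. Therefore
$$
E_{\eta_0}\Big[1_{E_n}\int_{B^c}\Lambda_n\,d\nu\Big]=\int_{B^c}P_\eta(E_n)\,d\nu\le2\nu(\mathcal H)e^{-2n\gamma^2}.
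$$
Markov's inequality completes this part.

(iv) The density $g_\eta$ is log-concave. Let $H$ be its maximum, attained at $y_0$, and write $g_\eta(y)=He^{-u}$. Integrating between $y_0$ and $y$ gives
$$
1\ge H|y-y_0|\,\frac{1-e^{-u}}{u}\ge\frac{H|y-y_0|}{1+u}.
$$
Thus $g_\eta(y)\le He^{1-H|y-y_0|}$. With $\Delta=\min_y n^{-1}\sum_i|y_i-y|$, the likelihood is at most $(He^{1-H\Delta})^n\le\Delta^{-n}$. ∎
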